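# An obstruction to analytical solutions for a class of discounted optimal control problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Without discounting, the optimal feedback for a single renewable stock solves an equation that contains no derivatives. With discounting, Sandal and Berge approximate it by repeated integration. We show when no exact formula can replace such approximations. The data are analytic, the rent has a negative second derivative in the control, and the sustainable rent has a nondegenerate maximum. Suppose that one of a sequence of contour integrals along the undiscounted solution is nonzero. Then for *every* sufficiently small positive discount rate the feedback cannot be written with algebraic functions, exponentials, logarithms and integrals. For algebraic data this remains true when solutions of linear differential equations are admitted.

For polynomial models with quadratic rent of constant curvature and a nonlinear Euler equation, we find all closed form solutions at all positive rates. The results are applied to models for Northern Cod and Bluefin Tuna.

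**JEL classification:** C61; C65; Q22

**Keywords:** Feedback Rules; Discounting; Closed Form Solutions; Monodromy

## 1 Introduction

A formula for an optimal harvest rule shows how the rule depends on prices, costs and biology. Sandal and Berge (2004) have an exact formula at zero discount rate, and an iteration which adds one integration per step at a positive rate. This leaves open whether the discounted rule has an exact formula that nobody has found. Such formulas do occur, for instance in growth theory (Kurz 1968, Smith 2006).

We show that the integral in the second step of their iteration can decide the matter. Continue the undiscounted feedback to complex stock levels and integrate its shadow price around a closed path. If the result is nonzero, and the model is analytic and nondegenerate, the feedback is not expressible by quadratures at any small positive rate (Theorem 1). For algebraic data, hypergeometric and similar functions do not help, and the larger rates which permit a formula form a countable set. For a polynomial class with quadratic rent we list all closed forms (Theorem 2).

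The difficulty is to cover every small rate. A nonzero integral easily excludes algebraic solutions of a fixed degree, but the degree might grow as the rate decreases. Bounding it is Poincaré's problem, and there is no bound in terms of the degree of the equation alone (Lins Neto 2002). The closest results we know concern particular polynomial families. These are Lotka–Volterra systems (Moulin Ollagnier 2001), Liénard systems (Żołądek 1998, Demina 2023) and travelling waves (Gasull and Giacomini 2015). We need no degree bound. Discounting attaches a small rotation to the feedback, and two small rotations with different centres force infinitely many branches.

Several ingredients are borrowed. The contour integrals belong to the Poincaré–Pontryagin theory (Ilyashenko 1969, Françoise 1996), and Ziglin (1981) used the branching of complex separatrices to exclude first integrals. The iteration of rotations is modelled on Jørgensen (1976), see also Ghys (1993). The passage from branching to the absence of formulas follows Painlevé (1897), Singer (1992) and Khovanskii (2014).

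Examples are given in Section 3, and a summary in Section 4.

## 2 The Model

The problem is

$$\max_u\int_0^\infty e^{-\delta t}\,\Pi(x,u)\,dt,\qquad \dot x=f(x)-u, \tag{1}$$

with stock $x$, harvest $u$ and discount rate $\delta$. Put

$$S(x)=\Pi(x,f(x)),\qquad \mu(x)=\Pi_u(x,f(x)),\qquad H=\Pi+(f-u)\Pi_u .$$

An interior optimal feedback satisfies

$$\frac{d}{dx}H(x,u(x))=\delta\,\Pi_u(x,u(x)), \tag{2}$$

which is the differentiated form of the integral equation of Sandal and Berge. Since $H_u=(f-u)\Pi_{uu}$, the graphs of solutions are trajectories of the Euler system

$$\dot x=f-u,\qquad \dot u=(\delta\Pi_u-H_x)/\Pi_{uu}. \tag{3}$$

### 2.1 The Feedback in the Complex Domain

From now on $x$ and $u$ may be complex, and a *solution* is a local holomorphic solution of Eq. (2).

#### 2.1.1 Key definitions and assumptions

**A1** $\Pi$ and $f$ are real analytic near $(x^*,f(x^*))$, and $\Pi_{uu}<0$ there.

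**A2** $S'(x^*)=0$ and $S''(x^*)<0$.

For small $\delta$ the equation $S'=\delta\mu$ defines a steady state $x_\delta$ near $x^*$. The linearization of (3) there has trace $\delta$ and determinant $(\delta\mu'-S'')/\Pi_{uu}<0$. It is a saddle with eigenvalues $-\kappa$ and $\kappa+\delta$, where $\kappa>0$.

By the analytic stable manifold theorem, its stable and unstable separatrices are graphs of functions $u_\delta(x)$ and $\tilde u_\delta(x)$. They are holomorphic in $(x,\delta)$ near $(x^*,0)$ and have different slopes at $x_\delta$. We call $u_\delta$ *the feedback*. It is the solution approximated by Sandal and Berge, and it is the optimal rule near $x_\delta$ whenever optimal paths are interior and converge to this saddle.

**Definition 1** *Closed form*

Consider chains $\mathbb C(x)=F_0\subset F_1\subset\dots\subset F_m$ of differential fields of meromorphic functions on a disc. A function in $F_m$ is *Liouvillian* if each step adjoins a primitive, the exponential of a primitive, or all roots of a polynomial. It has *closed form* if a step may also adjoin all solutions of a homogeneous linear differential equation over the preceding field.

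Closed forms thus include Bessel, hypergeometric and error functions of other closed forms. Each step is a Picard–Vessiot extension, and we use the Galois correspondence for these (van der Put and Singer 2003).

For each chain there is a countable set $Z\subset\mathbb C$ such that all elements of $F_m$ continue meromorphically along every path avoiding $Z$ (Khovanskii 2014). This follows by induction, since the singular points of each new equation form a discrete set on the Riemann surface of its coefficients. Paths and base points can be moved slightly to avoid $Z$, and continuation carries the chain to an isomorphic chain.

**Definition 2** *Cycles and periods*

Let $x_0\ne x^*$ be close to $x^*$. A *cycle* is a closed path $C$ in $\mathbb C^2$ starting at $(x_0,u_0(x_0))$, along which $\Pi$ and $f$ continue analytically and return to their initial germs, and on which $H=S(x^*)$ and $H_u\neq0$.

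For small $\delta$ the feedback continues along the $x$-projection of $C$. By Eq. (2) the value of $H$ changes by

$$\delta\oint\Pi_u(x,u_\delta(x))\,dx=\delta I_1+\delta^2I_2+\cdots. \tag{4}$$

The coefficients of this convergent series are the *periods* of $C$. We say that $u_0$ *has a nonzero period* if some $I_n\neq0$ for some cycle. The same definition applies to $\tilde u_0$.

The property does not depend on the choice of $x_0$ near $x^*$. Put $V(x)=\int_{x^*}^x\Pi_u(s,u_0(s))\,ds$. Differentiating

$$H(x,u_\delta)=S(x_\delta)+\delta\int_{x_\delta}^x\Pi_u(s,u_\delta(s))\,ds$$

at $\delta=0$ gives $\partial_\delta u_\delta=V/H_u$. Hence

$$I_1=\oint\Pi_u(x,u_0)\,dx,\qquad I_2=\oint\frac{V\,dx}{f-u_0}. \tag{5}$$

Remark: Every model is arbitrarily close to one with a nonzero period. Add to $\Pi$ a small multiple of $(u-f)/((x-c)(x-\bar c))$, with $c$ nonreal and near $x^*$. This leaves $H$ and $u_0$ unchanged and makes $I_1\neq0$ around $c$.

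A *fold* is a point $(b,f(b))$ where $\Pi_{uu}\neq0$ and $S'(b)\neq\delta\mu(b)$. There $\dot x=0$ and $\ddot x=-\dot u\neq0$. The trajectory through a fold is transversal to the curve $u=f(x)$ and consists of two branches $u=f(b)\pm c\sqrt{x-b}+\cdots$ with $c\ne0$.

**Definition 3** *Linked and adjacent solutions*

Two solutions at the same base point are *linked* if continuation along a common path turns them into the two branches at a fold. Two distinct solutions are *adjacent* if, after continuation along a common path, both are linked to the same third solution. A set of solutions is *connected* if adjacency makes it a connected graph.

A *lasso* follows the path of a link, turns once closely around $b$, and returns. It interchanges the linked solutions.

Links persist under perturbation. By transversality, $b$ and the initial value of the second solution are locally biholomorphic functions of the initial value of the first.

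#### 2.1.2 Branching properties

Let $v_z$ be the solution with $v_z(x_0)=u_\delta(x_0)+z$. Continuing $v_z$ once counterclockwise around the circle through $x_0$ with centre $x_\delta$ gives a solution $v_{R(z)}$.

**Lemma 1** *Turning around the steady state*

Assume A1 and A2. One can fix $x_0$ and $\varepsilon>0$ so that the following holds for all small $\delta>0$ and $|z|<\varepsilon$.

1. $R(z)=z+O(\delta)$ uniformly, $R(0)=0$ and $R'(0)=e^{-2\pi i\delta/\kappa}$.
2. If $R(z)\neq z$, then $v_z$ and $v_{R(z)}$ are adjacent.
3. Suppose that $v_{z'}$, with $|z'|<\varepsilon$, continues along one of the paths in item 2 from $x_0$ to a fold, or along a slight perturbation of it, up to the end point. Then it is either holomorphic at the end point or one of the two branches at that fold.

**Proof:** Put

$$\xi=x-x_\delta,\qquad w=\xi\,\frac{u-u_\delta}{\tilde u_\delta-u_\delta},\qquad s=\xi-w .$$

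Then $(s,w)$ are holomorphic coordinates in which the separatrices are the axes. Trajectories therefore satisfy $dw/ds=-\rho\,w/s$, with $\rho$ holomorphic and $\rho=1+\delta/\kappa+O(|s|+|w|)$. For $\tau=w/\xi$ this reads

$$\frac{d\log\tau}{d\log\xi}=-\frac{(1+\rho)(1-\tau)}{1-(1+\rho)\tau}. \tag{6}$$

1. Linearizing Eq. (6) at $\tau=0$ gives $R'(0)$. For $\delta=0$ the function $H$ is conserved and $H_u\neq0$ at the base point, so $R$ is the identity. The estimate follows from holomorphic dependence on $\delta$.

2. Take $|x_0-x^*|$ and $\delta$ so small that the right side of Eq. (6) is within $1/10$ of $-2$ when $|\tau|\le1/50$ and $|\xi|\le|x_0-x_\delta|$. Take $\varepsilon$ so small that initially $|\tau|<1/100$. Since $z\ne0$ we have $\tau\neq0$.

   Move $\xi$ radially towards zero. Then $|\tau|$ increases and reaches $1/100$ at some $\xi_1\neq0$. A turn around any intermediate circle changes $|\tau|$ by a factor of at most $e^{\pi/5}<2$, so no singularity is met. Hence the radial continuation of $v_{R(z)}$ to $\xi_1$ is obtained from that of $v_z$ by one turn around $|\xi|=|\xi_1|$.

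   Divide $s,w,\xi$ by $\xi_1$. If $\rho$ were identically 1, the trajectory would be $sw=c$, where $c=\tau_1(1-\tau_1)$ and $|\tau_1|=1/100$. That is,

   $$w=\tfrac12\big(\xi-\sqrt{\xi^2-4c}\,\big).$$

   It has two folds, $\xi=\pm2\sqrt c$, inside the unit circle. The circle is homotopic to a product of two lassos, so one turn consists of two successive links.

   The homotopy and the links involve only a compact set of nonstationary points. They persist when $\rho$ is uniformly close to 1 on $|s|,|w|\le3$, and the required closeness is uniform because $\tau_1$ lies on a circle. It holds when $|x_0-x^*|$ and $\delta$ are small. The paths obtained have lengths bounded independently of $z$ and $\delta$.

3. Before making these choices, fix a small bidisc around $(x^*,f(x^*))$ such that $|H-S(x^*)|\ge2h>0$ where $|u-f(x^*)|$ is maximal. Arrange that all paths lie over it and that initially $|H-S(x^*)|<h$. By Eq. (2), $H$ changes by $O(\delta)$ along the path, so the solution stays in the bidisc.

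   Moreover $H$ has a limit at the end point $b$. The level sets of $H(b,\cdot)$ are finite, so $u$ has a limit too. If it differs from $f(b)$, Eq. (2) is regular there. Otherwise the solution lies on the trajectory through the fold. □

The next lemma is a nonlinear form of the fact that a plane lattice admits no rotation through a small angle. Write $D_r=\{|z|<r\}$.

**Lemma 2** *Two small rotations*

Let $|\lambda|=1$ and $0<\theta=|\lambda-1|\le1/100$. Let $R$ and $B$ be holomorphic on $D_r$, with $|R'-\lambda|\le\theta/4$ and $|B'-\lambda|\le\theta/4$. Suppose that $R(0)=0$ and $B(\zeta)=\zeta$, where $0<|\zeta|\le r/4$. Then infinitely many points can be reached from 0 by steps $R^{\pm1},B^{\pm1}$ which stay in $D_r$.

**Proof:** Put $r_k=4^{-k}r$, $B_0=B$ and $B_{k+1}=B_k\circ R\circ B_k^{-1}$. We claim that $B_k$ is defined on $D_{r_k}$ by steps staying in $D_r$, that $|B_k'-\lambda|\le\theta/2$ there, and that $B_k$ has a fixed point $\zeta_k$ with $0<|\zeta_k|\le r_k/4$. This holds for $k=0$. Assume it for $k$.

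Since $|B_k'-1|\le3\theta/2$, the map $B_k$ is injective and moves points by at most $2\theta r_k$. By Rouché's theorem its inverse maps $D_{r_k/4}$ into $D_{r_k/3}$. For $y$ in the latter disc, $|R(y)-y|\le\theta r_k/2$. Thus $B_{k+1}$ is defined on $D_{r_{k+1}}$.

Cauchy's estimate gives $|B_k''|\le\theta/r_k$ on $D_{r_k/2}$. Hence $|B_k'(R(y))/B_k'(y)-1|\le\theta^2$, and the chain rule gives

$$|B_{k+1}'-\lambda|\le\theta/4+2\theta^2\le\theta/2 .$$

The point $\zeta_{k+1}=B_k(0)$ is fixed by $B_{k+1}$. Integrating $B_k'-1$ from $\zeta_k$ to 0 gives

$$\tfrac12\theta|\zeta_k|\le|\zeta_{k+1}|\le\tfrac32\theta|\zeta_k| .$$

This proves the claim and shows that the points $B_k(0)$ are distinct. □

**Proposition 1** *Infinitely many branches*

Assume A1 and A2, and let $u_0$ have a nonzero period. For every sufficiently small $\delta>0$, the feedback belongs to an infinite connected set of its own branches.

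**Proof:** Continuation along the cycle takes $v_z$ to a solution $v_{T(z)}$. As in Lemma 1, $T(z)=z+O(\delta)$ on a fixed disc. The series (4) is not identically zero, so $\zeta=T(0)\neq0$ for all small $\delta>0$.

Put $B=T\circ R\circ T^{-1}$ and $\lambda=e^{-2\pi i\delta/\kappa}$. Then $B(\zeta)=\zeta$, $B'(\zeta)=\lambda$, and $\theta=|\lambda-1|\sim2\pi\delta/\kappa$. Both $R''$ and $B''$ are $O(\delta)$ on a fixed disc, and $\zeta=O(\delta)$. Lemma 2 therefore applies for a small fixed $r<\varepsilon/2$ and all small $\delta>0$.

Each point reached represents a branch of $u_\delta$. By Lemma 1, a nontrivial step $R$ joins adjacent solutions. So does a nontrivial step $B$, since continuation backwards along the cycle turns it into a step $R$. □

#### 2.1.3 Restrictions on closed forms

A logarithm also has infinitely many branches. The point of Proposition 1 is that the branches are joined at folds.

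**Lemma 3** *A bound on connected sets*

Let $\Pi$ and $f$ be algebraic, and let $u$ be a solution with closed form. Then the connected sets containing $u$ have bounded size. If $\Pi$ and $f$ are rational and $u$ is not algebraic, all connected sets of solutions have a common bound on their size.

**Proof:** Adjacent solutions are branches of one function, so the algebraic case is clear. Otherwise choose a step $F\subset L$ of the chain such that $u$ is transcendental over $F$ and algebraic over $L$, of degree $N$. We first show that nearby solutions also have degree $N$ over $L$.

The Galois group $G$ of $L/F$ acts on a fundamental matrix by $Y\mapsto Yg$. Clear denominators in the minimal polynomial of $u$ and write it as $P(Y;t)\in F[Y][t]$. Take a generic base point $x_0$. For $g\in G$ near the identity, the implicit function theorem gives a root $u_g$ of $P(Yg;t)$ near $u$, holomorphic in $(x,g)$.

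The automorphism $g$ extends to a differential isomorphism $L(u)\to L(u_g)$. Thus $u_g$ satisfies the irreducible polynomial relation between $x,u,u'$ given by Eq. (2). Its discriminant does not vanish identically on the nonalgebraic graph of $u$. By continuity, $u_g$ solves Eq. (2) itself.

Suppose $u_g(x_0)$ were constant. Then $u_g=u$, so the identity component of $G$ would fix the monic minimal polynomial of $u$. Its coefficients, and hence $u$, would be algebraic over $F$, which is false. So the values $u_g(x_0)$ fill a neighbourhood of $u(x_0)$.

For rational data, every simple root of $P(Yg;t)$ at $x_0$, for any $g\in G$, likewise gives a solution of degree $N$. These roots form an infinite constructible subset of $\mathbb C$, so they omit only finitely many values. By continuation this holds, with the same $N$, at a generic base point anywhere in the plane.

Now suppose that a connected set of the stated kind contains a tree with $N+1$ vertices. In the first case take $u$ as its root. Perturb the root to a solution of degree $N$ over $L$, and let the other vertices follow through the links. They remain distinct. The abscissae of the folds depend biholomorphically on the perturbation, so we can place all of them outside $Z$.

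The coefficients of a minimal polynomial then continue meromorphically to each fold. If one branch at the fold is a root, so is the other. Hence all $N+1$ vertices are roots of one polynomial of degree $N$, a contradiction. □

By a *Liouvillian relation* we mean an identity $\Phi(x,u(x))=0$, where $\Phi\neq0$ is a Liouvillian function of two variables, analytic near a piece of the graph. Singer (1992) proved the following. If a nonalgebraic trajectory of a plane polynomial vector field satisfies such a relation, the field has an integrating factor $\exp\int\Theta$, where $\Theta$ is a closed rational 1-form.

**Lemma 4** *Implicit formulas*

Let $\delta\neq0$ and let the system (3) be rational, possibly after an algebraic change of the stock variable which is regular at the steady state. If neither separatrix of a saddle is algebraic, then neither satisfies a Liouvillian relation.

**Proof:** Otherwise let $\Theta$ be given by Singer's theorem. Write the equation as $\eta=0$, where $\eta$ is a polynomial 1-form with isolated zeros. Near a regular point $\eta=h\,dw$ with $h\ne0$. Then $\Theta=-dh/h+\beta\,dw$, and closedness makes $\beta$ a function of $w$ alone. So the poles of $\Theta$ lie on invariant algebraic curves.

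No such curve passes through the saddle, since it would contain a separatrix. The integrating factor is therefore holomorphic and nonzero there. This forces the trace of the linearization to vanish, but the trace is $\delta$. □

#### 2.1.4 Nonexistence of closed form feedbacks

**Theorem 1** *Every small discount rate*

Assume A1 and A2, and let $u_0$ have a nonzero period. There is a $\delta_0>0$ such that for every $\delta\in(0,\delta_0)$:

1. The feedback $u_\delta$ is not Liouvillian.
2. If $\Pi$ and $f$ are algebraic, $u_\delta$ has no closed form.
3. If $\Pi$ and $f$ are rational and $\tilde u_0$ also has a nonzero period, $u_\delta$ satisfies no Liouvillian relation.

**Proof:** Item 2 follows from Proposition 1 and Lemma 3.

For item 3, apply Lemma 2 to the unstable separatrix as in Proposition 1, with $\lambda=e^{2\pi i\delta/(\kappa+\delta)}$. Both separatrices then have infinitely many branches, and Lemma 4 applies.

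For item 1, suppose that $u_\delta$ lies in a Liouvillian chain with singular set $Z$. From the graph constructed in Proposition 1 take a tree $\Sigma$ with $k$ vertices which contains $u_\delta$. All its vertices continue along every path avoiding $Z$.

Consider an edge $\{v_z,v_{R(z)}\}$, and let $v$ be the third solution in its two links. Perturb the paths to avoid $Z$, except possibly at the folds. By item 3 of Lemma 1, sufficiently tight lassos act on $\Sigma\cup\{v\}$ as the transpositions $\ell_1=(v_z\ v)$ and $\ell_2=(v\ v_{R(z)})$. Thus $\ell_1\ell_2\ell_1$ interchanges the ends of the edge and fixes the rest of $\Sigma$. For an edge given by $B$, apply this to $T^{-1}\Sigma$ and conjugate by the projection of the cycle.

The transpositions along the edges of a tree generate the symmetric group. So the group $\mathcal G$ of loops in $\mathbb C\setminus Z$ which preserve $\Sigma$ induces all permutations of $\Sigma$.

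Let $\mathcal G_i\subset\mathcal G$ consist of the loops fixing $F_i$ pointwise. A loop in $\mathcal G_i$ adds a constant to a new primitive, multiplies a new exponential by a constant, or permutes new roots. Hence $\mathcal G_{i+1}$ is normal in $\mathcal G_i$, and the quotient is abelian or of order bounded independently of $k$.

For large $k$ the alternating group is simple, nonabelian and larger than these bounds. By induction, every $\mathcal G_i$ induces all even permutations of $\Sigma$. But $\mathcal G_m$ fixes $u_\delta$, a contradiction. □

**Corollary 1** *Larger rates*

In item 2, let $E$ be the algebraic closure of the field generated by the coefficients of the equations defining $\Pi$ and $f$. Let $J\ni0$ be an interval of rates over which the saddle persists, with analytic data and $\Pi_{uu}<0$. Then $u_\delta$ has no closed form for any $\delta\in J$ outside the countable set $E$.

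**Proof:** The state $x_\delta$ and the Taylor coefficients of $u_\delta$ at $x_\delta$ are analytic on $J$ and algebraic over $E(\delta)$. For $\delta,\delta'\in J\setminus E$, some automorphism of $\mathbb C$ over $E$ therefore takes their values at $\delta$ to their values at $\delta'$. It induces an isomorphism between the differential fields generated by $u_\delta$ and $u_{\delta'}$ over $\mathbb C(x)$.

By Seidenberg (1969), an embedding of a finitely generated differential field into meromorphic functions extends to any finitely generated differential extension, after shrinking the domain. A closed form involves finitely many functions and constants, so one for $u_\delta$ would give one for $u_{\delta'}$. Take $0<\delta'<\delta_0$. □

### 2.2 Quadratic Rent

Let the rent be quadratic in $u$ with constant curvature. After scaling,

$$\Pi=\gamma(x)u-\tfrac12u^2-\alpha(x). \tag{7}$$

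With $y=u-f$ we have $H=S+y^2/2$ and $\Pi_u=\mu-y$. Eq. (2) becomes

$$yy'+\delta y=g(x),\qquad g=\delta\mu-S'. \tag{8}$$

Here the period condition can be checked without evaluating any integral.

**Proposition 2** *A square root produces a period*

Let $\gamma,\alpha,f$ be rational, and assume A1 and A2. Suppose that $\psi=S(x^*)-S$ is not a square in $\mathbb C(x)$, does not tend to zero at infinity, and has no complex zero of multiplicity above three. Then $u_0$ and $\tilde u_0$ have nonzero periods, and all three items of Theorem 1 hold.

**Proof:** The curve $y^2=2\psi$ is irreducible. Suppose $I_1$ and $I_2$ vanish on all its cycles. Then $V$ and $\int V\,dx/y$ are rational on the curve. Write $V=V_1(x)+V_2(x)y$ and $W=V_2y$. Separating parts even and odd in $y$, we find that $W'=-y$ and that $V_2$ has no residues.

Now $V_2=-W/W'$ vanishes at the finite zeros and poles of $W^2$. At any other point $y=-W'$ is holomorphic, and has at most a simple zero by the hypothesis on $\psi$. So $V_2$ has at most simple poles, and hence is a polynomial.

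At infinity $y\sim cx^e$ with $e\ge0$, so $V_2$ has degree one. Then $W$, and with it $\psi$, is a constant times a power of a linear function. As $\psi$ has a double zero, it is a square, a contradiction. The same argument applies to $\tilde u_0$. □

**Theorem 2** *Every positive discount rate*

Let $\delta>0$, let the data in Eq. (7) and $f$ be rational, and let $g$ have a pole of order $n\geq2$ at infinity. Then every closed form solution of Eq. (8) is algebraic. If $g$ is a polynomial, a solution has closed form if and only if it is a polynomial or

$$y=c\,(x-x_1)^{(n+1)/2}-\frac{2\delta}{n+3}\,(x-x_1) \tag{9}$$

for some constants $c$ and $x_1$.

**Proof:** Put $\nu=(n+1)/2$, $x=\ell X$ and $y=\ell^\nu Y$. Then

$$YY'+\delta\ell^{1-\nu}Y=\ell^{-n}g(\ell X).$$

The limit equation as $\ell\to\infty$ has a trajectory $Y^2=c^2(1-X^{n+1})$ with $c\ne0$. Take a thin loop around the segment from 1 to $\omega=e^{2\pi i/(n+1)}$. It encloses two folds and does not enclose the origin. Moreover

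$$I=\oint Y\,dX=\pm2c(\omega-1)\int_0^1\sqrt{1-t^{n+1}}\,dt\neq0 .$$

Fix $N$. For large $\ell$, each of the first $N$ turns still consists of two links, and changes $Y^2/2$ at the base point by $-\delta\ell^{1-\nu}(I+o(1))$. This gives a connected set of $N+1$ solutions. Since $N$ is arbitrary, Lemma 3 shows that closed form solutions are algebraic. For polynomial $g$ these are determined in Appendix A. □

Eq. (8) also describes travelling waves of reaction–diffusion equations, with $\delta$ as the speed. The solutions (9) are known there, the case $n=2$ being due to Ablowitz and Zeppetella (1979). The content of the theorem is that the list is complete.

## 3 Examples from resource management

The first two models are those treated by Sandal and Berge.

### 3.1 Northern Cod

With positive parameters and $c=a^2(p_1-p_0)>0$, the model is

$$\Pi=\frac{ap_1+p_0u}{a+u}\,u-\frac{qu}{x},\qquad f=rx\Big(1-\frac xK\Big)^{\alpha}.$$

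Suppose $S$ has a unique maximum on $[0,K]$, which is interior and nondegenerate. With $\Lambda=(u_0-f)/(a+u_0)$ we have

$$\Lambda^2=\frac{(a+f)(S(x^*)-S)}{c},\qquad \Pi_u=p_0-\frac qx+\frac{c(1-\Lambda)^2}{(a+f)^2}.$$

The function $\Lambda$ is analytic and negative on $[0,x^*)$. A cycle running along the real axis and around $x=0$ has $I_1=-2\pi iq$. Item 1 of Theorem 1 therefore holds for every $\alpha>0$, and item 2 for rational $\alpha$.

For rational $\alpha$, including the published value $0.3587$, we can also treat all rates. With $t=1/(a+u)$, Eq. (2) reads

$$\big[h(x)-2ct+c(a+f)t^2\big]'=\delta\,(p_0-q/x+ct^2),$$

where $h$ is holomorphic at 0. Consider an algebraic solution near $x=0$. If $t$ is bounded, the left side has no term in $1/x$. If $t$ grows like $x^{-e}$ with $e>0$, the left side has order $x^{-2e-1}$ and dominates the right side. So no solution is algebraic.

The system is rational in a root of $1-x/K$. By Lemma 4, the feedback satisfies no Liouvillian relation at any positive rate for which the steady state is an interior saddle.

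### 3.2 Bluefin Tuna

Here

$$\Pi=au-bu^2-\frac dx,\qquad f=r(x-k)\Big(1-\frac xK\Big),$$

with positive parameters. Under A2, $\psi$ has a simple pole at 0, and $x\psi$ is a quintic with a zero of multiplicity exactly two. Proposition 2 applies.

Suppose further that $2b\max f<a$, so that sustainable harvests have positive marginal revenue. For the published parameters, $\max f\le rK/4<31800$ and $a/2b>49000$. Eq. (8) holds with

$$g=g_3-\frac{d}{2bx^2},\qquad g_3=(\delta-f')\Big(\frac a{2b}-f\Big). \tag{10}$$

Appendix A shows that it has no algebraic solution. By Theorem 2, no solution has closed form at any positive rate. This includes the rate of 5% used by Sandal and Berge. Whenever the steady state is a saddle, Lemma 4 also excludes Liouvillian relations for the feedback.

### 3.3 A Model with an Exceptional Rate

Take the Ramsey model $\Pi=u^{1-\sigma}/(1-\sigma)$, $f=x^\alpha-mx$, with $m>0$ and rational exponents $0<\alpha<1<\sigma$. The undiscounted feedback solves

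$$|S(x^*)|\,u^\sigma-\frac{\sigma}{\sigma-1}\,u=mx-x^\alpha .$$

Both sides increase to infinity beyond the steady state. So $u_0$ extends to all $x>x^*$, and $\Pi_u$ has a Puiseux series at infinity with leading term $|S(x^*)|/(mx)$. A large circle, traversed until all fractional powers return to their initial values, has $I_1\neq0$. There is thus no closed form at any small positive rate.

Nevertheless, if $\alpha\sigma>1$ the feedback at $\delta=m(\alpha\sigma-1)$ is $u=(1-1/\sigma)x^\alpha$ (Kurz 1968). The restriction to small rates in Theorem 1 cannot be removed, and $\delta_0$ must depend on the model.

## 4 Summary and discussion

Under A1 and A2, a single nonzero period excludes a formula by quadratures for the feedback at every small positive discount rate. For algebraic data it also excludes formulas built from solutions of linear differential equations. In such models a scheme of repeated integration, like that of Sandal and Berge, can converge quickly but cannot be replaced by an exact expression of the same kind.

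Discounting plays two roles in the proof. It makes the eigenvalues at the steady state slightly unequal in size, which produces a small rotation. It also prevents a closed undiscounted path from closing, which produces a second centre of rotation.

Some hypothesis on periods is needed, since linear-quadratic models are solvable at all rates. We do not claim that vanishing periods imply a closed form, and we have not estimated $\delta_0$. Elliptic functions and inversion of functions are not among the operations of Definition 1. Implicit formulas are excluded only in the cases covered by Lemma 4.

## A Algebraic solutions of Eq. (8)

We sum the Puiseux expansions of a solution at infinity, a device used systematically by Demina (2023). Put $\nu=(n+1)/2$ and $\beta=\delta/(\nu+1)$.

**Polynomial $g$.** Let $y$ be an algebraic solution. It has no finite pole, since $yy'$ would dominate the equation there. The sum of its branches is therefore a polynomial.

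At infinity each branch satisfies $y\sim\pm cx^\nu$, where $g\sim\nu c^2x^n$. The difference $w$ of two distinct branches $y_i,y_j$ with the same sign satisfies $w'/w=-g/(y_iy_j)\sim-\nu/x$. So $w=O(x^{-\nu})$.

Let $N_\pm$ be the numbers of branches with each sign, and $m_\pm$ their means. Averaging Eq. (8) gives

$$m_\pm m_\pm'+\delta m_\pm=g+O(x^{-2\nu-1}). \tag{11}$$

If only one sign occurs, the mean is a polynomial. Its difference from $y$ has no poles and vanishes at infinity, so $y$ is that polynomial.

Suppose both signs occur, and write $m_\pm=\phi\pm\chi$. Subtracting the two equations (11) gives

$$(\phi\chi)'+\delta\chi=O(x^{-2\nu-1}), \tag{12}$$

whence $\phi\sim-\beta x$. If $n$ is even, a turn around infinity interchanges the signs. Then $N_+=N_-$ and $\phi$ is a polynomial.

If $n$ is odd, the $m_\pm$ are Laurent series. Write $m_\pm=P_\pm\pm U/N_\pm$, where $P_\pm$ are polynomials and $U=O(1/x)$. The same $U$ serves for both signs because the sum of all branches is a polynomial. Multiply Eqs. (11) by $N_\pm$ and subtract. The polynomial terms must cancel, since all other terms tend to zero. What remains is

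$$\big((P_++P_-)U\big)'+2\delta U+O(U^2/x)=O(x^{-2\nu-1}). \tag{13}$$

If $U\sim Cx^{-j}$ with $C\neq0$, the left side is asymptotic to $2C\beta(j+\nu)x^{-j}$. Hence $U=O(x^{-2\nu-1})$.

For either parity we thus have $\phi=-\beta X+O(X^{-2\nu-1})$, where $X=x-x_1$ for some $x_1$. Eq. (12) gives $\nu\chi-X\chi'=O(X^{-\nu-2})$, so

$$\chi=cX^\nu+O(X^{-\nu-2}). \tag{14}$$

Every branch therefore satisfies $y+\beta X=\pm cX^\nu+O(X^{-\nu})$. The algebraic function $(y+\beta X)^2-c^2X^{n+1}$ has no poles, even at infinity, so it is constant. By Eq. (14) the constant is zero. This is Eq. (9).

**The tuna model.** Let $g$ be given by Eq. (10), so that $\nu=2$. The branches of an algebraic solution have their only finite pole at 0, where they grow like $x^{-1/2}$. Their sum is still a polynomial, and Eq. (11) still holds.

If only one sign occurs, the left side of Eq. (11) is a polynomial. This contradicts the term in $x^{-2}$ on the right.

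If both signs occur, Eq. (13) holds with right side $O(x^{-2})$, so $U=O(x^{-2})$. Taking polynomial parts in Eq. (11), both $P_+$ and $P_-$ solve $PP'+\delta P=g_3$. Eq. (12) is then exact for their half sum and half difference. This gives $P_\pm=-\beta X\pm cX^2$ and

$$g_3=2X(c^2X^2-\beta^2).$$

The cubic $g_3$ is real with positive leading coefficient, so $x_1$ is real and $c^2>0$. Thus $g_3$ has three real zeros. But its quadratic factor $a/2b-f$ has none, a contradiction.
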